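# THE MEAN SQUARED ERROR OF ENTROPY ESTIMATION OVER FAMILIES CLOSED UNDER MAJORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $N\ge2$ independent observations be drawn from a population with class probabilities $p_1,p_2,\ldots$ and finite entropy $H=-\sum p_j\log p_j$. The number of classes is unknown and may be infinite. We construct an explicit quadrature estimator whose root mean squared error, for every population, is at most

$$\sqrt{\frac vN}+C\sum_j p_j\log\Big(1+\frac1{Np_j\log(eK)}\Big).$$

Here $v$ is a truncated form of $\sum p_j\log^2p_j-H^2$, $K=\sum\min(Np_j,1)$, and $C$ is an absolute constant.

Now take any family of populations that is closed under majorization and has a member with probability at least $1/N$ outside its largest class. We show that the supremum of the squared bound equals the minimax mean squared error of the family, up to absolute constant factors. One estimator thus has the minimax order for all these families at once. We also determine for which of them the natural estimator has that order.

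AMS Subject Classification: 62G05, 62C20, 94A17

Key Words: Estimation of entropy, quadrature, majorization, minimax risk

## 1. Introduction and Summary

Suppose that each of $N\ge2$ independent observations falls in the $j$th class with probability $p_j$, $j=1,2,\ldots$. We call $p=(p_j)$ a population and always assume that

$$H=H(p)=-\sum_jp_j\log p_j<\infty .$$

Logarithms are natural, and sums extend over the classes with $p_j>0$. Let $Z_j$ be the number of observations in the $j$th class and $n_r$ the number of classes observed exactly $r$ times. The natural estimator of $H$ is

$$\hat H=-\sum_j\frac{Z_j}N\log\frac{Z_j}N .$$

Refining a result of G. P. Bašarin [2], B. Harris [10] proved that, for a fixed population with $s<\infty$ classes,

$$E(\hat H-H)^2=\frac VN+\frac{s^2-1}{4N^2}+O(N^{-3}),\qquad V=\sum_jp_j\log^2p_j-H^2. \tag{1}$$

The remainder is not uniform in $p$. Harris inferred from (1) that $\hat H$ is unsatisfactory when small classes carry much of the probability. He proposed quadrature estimators for that case and left their statistical behavior open.

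A. Antos and I. Kontoyiannis [1] later showed that no estimator has a rate of convergence valid for all populations. A minimax theory must therefore restrict the population, and the results so far treat particular restrictions.

For populations with at most $s$ classes, the risk of $\hat H$ was studied by L. Paninski [15] and by J. Jiao, K. Venkat, Y. Han and T. Weissman [13]. G. Valiant and P. Valiant [17] found that the sample size needed for a fixed accuracy is of order $s/\log s$. For $N$ at least of this order, Y. Wu and P. Yang [18] and Jiao, Venkat, Han and Weissman [12] obtained the minimax order $(s/(N\log s))^2+(\log^2s)/N$. Han, Jiao and Weissman [8] added a bound on the entropy and showed that one estimator adapts to both bounds.

For infinitely many classes, D. Cohen, A. Kontorovich, A. Koolyk and G. Wolfer [4] imposed a moment condition on $\log p_j$. O. C. Mesner [14] obtained the order $1/N$ for rapidly decreasing probabilities. T. Hashino and K. Tsukuda [11] evaluated the bias of $\hat H$ under regular variation.

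The closest result that holds for every population is due to Y. Hao and A. Orlitsky [9]. For $\varepsilon\le1$, their estimator has the mean absolute error of $\hat H$ on $\varepsilon N\log N$ observations, plus at most a constant times $\min(\varepsilon,\ s/N+N^{-0.49})$. For fixed $\varepsilon$ and $s=\infty$, this extra term does not tend to zero.

Here we obtain a counterpart of (1) that holds for every population and every $N$, and we prove it optimal under general restrictions. Put

$$\lambda_j=Np_j,\qquad K=\sum_j\min(\lambda_j,1),\qquad \kappa=1+\log K,$$

$$B(M)=\sum_jp_j\log\Big(1+\frac1{Mp_j}\Big),\qquad B^*=B(N\kappa). \tag{2}$$

We have $1\le K\le N$, and the expected number of observed classes lies between $(1-e^{-1})K$ and $K$. A truncated form $v\le V$ of the coefficient in (1) is defined in (5). The letters $c,C$ denote positive absolute constants, $\asymp$ denotes equality up to such factors, and $\|X\|=(EX^2)^{1/2}$.

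Section 2 shows that the error of $\hat H$ is governed by $v/N+B(N)^2$. Section 3 constructs an estimator $\check H$, which needs no information about the population, such that

$$\|\check H-H\|\le\sqrt{v/N}+CB^* . \tag{3}$$

For a fixed small $\varepsilon$, this estimator also reduces the extra term of [9] to $O(N^{-1/2}\log N)$.

Section 4 contains the main result. Let $\mathcal P$ be any family that is closed under majorization and has a member with probability at least $1/N$ outside its largest class. Then

$$\inf_T\sup_{p\in\mathcal P}E(T-H)^2\ \asymp\ \sup_{p\in\mathcal P}E(\check H-H)^2\ \asymp\ \sup_{p\in\mathcal P}\Big(\frac vN+B^{*2}\Big). \tag{4}$$

The constants do not depend on $\mathcal P$, which may vary with $N$. The family may be defined by upper bounds on the number of classes, on Shannon or Rényi entropies, on the tail probabilities, or on any combination of these. In particular, (4) covers the families of [8], [12] and [18]. We also give a lower bound in which the population stays fixed as $N$ grows. Examples appear in Section 5, and the auxiliary lemmas are proved in three appendices.

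Several ingredients come from earlier work. The digamma estimator of Section 2 and its Poisson bias are found in P. Grassberger [7]. A. Chao, Y. T. Wang and L. Jost [3] estimated the bias of such an estimator from $n_1$ and $n_2$. The measure $F$ below, and the estimation of its moments by the $n_r$, are taken from [10]. Polynomial approximation of logarithmic degree and priors with matching moments are the methods of [12] and [18], and our priors adapt the size-biasing device of [18]. Laguerre polynomials occur in the lower bound of Valiant and Valiant.

## 2. Properties of $\hat H$

Let

$$\varphi(x)=\int_0^\infty\frac{e^{-u}}{x+u}\,du,\qquad h(x)=\log x+e^{-x}\varphi(x),\qquad h_j=h(\lambda_j),$$

and define

$$v=\sum_jp_jh_j^2-\Big(\sum_jp_jh_j\Big)^2=\sum_{i<j}p_ip_j(h_i-h_j)^2. \tag{5}$$

Since $e^{-x}\varphi(x)$ is the exponential integral $\int_x^\infty e^{-t}t^{-1}dt$, the number $-h(0+)$ is Euler's constant and

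$$xh'(x)=1-e^{-x}. \tag{6}$$

Thus $h$ is an increasing function of $\log x$ with slope less than one. It follows that $v\le V$ and that the $h_j$ lie in an interval of length $1+\log N$. For a fixed population, $v\to V$ as $N\to\infty$.

Write $\beta(t)=NB(Nt)$. Then $-t\beta'(t)=\sum\lambda_j/(1+t\lambda_j)$, which gives

$$\frac K{1+t}\le-t\beta'(t)\le K\max(1,1/t). \tag{7}$$

The inequality $\log(1+x)\ge x/(1+x)$ and the concavity of $\log(1+x)$ give

$$\beta(t)\ge\frac K{1+t},\qquad \beta(t')\le\beta(t)\le\frac{t'}t\beta(t')\quad(0<t\le t'). \tag{8}$$

Let $F$ be the measure with mass $\lambda_je^{-\lambda_j}$ at $\lambda_j$ for each $j$. Let $\Psi$ be the digamma function, with $0\cdot\Psi(0)=0$, and set

$$\tilde H=\log N-\frac1N\sum_jZ_j\Psi(Z_j).$$

Since $\sum(Z_j-\lambda_j)=0$, we have the identity

$$N(H-\tilde H)=\mathcal L+\mathcal R+\int\varphi\,dF, \tag{9}$$

where

$$\mathcal L=\sum_j(Z_j-\lambda_j)h_j,\qquad \mathcal R=\sum_j\big[Z_j\Psi(Z_j)-Z_jh_j-(Z_j-\lambda_j)\big].$$

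The variable $\mathcal L$ is a sum of $N$ independent centered terms of variance $v$. Together with Lemma A.1.2, this yields

$$\|\mathcal L\|=\sqrt{Nv},\qquad \|\mathcal R\|\le C\sqrt K. \tag{10}$$

We can now give a form of (1) that is uniform in the population. It serves as our standard of comparison. Related bounds for $s<\infty$ are in [13] and [15].

**Theorem 1.** *For every population,*

$$B(16N)-\frac1{16N}\le H-E\hat H\le B(N),\qquad \Big|\sqrt{\operatorname{Var}\hat H}-\sqrt{v/N}\Big|\le\frac{C\sqrt K}N .$$

*Consequently $E(\hat H-H)^2+N^{-2}\asymp v/N+B(N)^2$.*

**Proof.** We have $N(H-E\hat H)=\sum_jE\{Z_j\log(Z_j/\lambda_j)\}$, and each term is nonnegative. Consider one term and omit the index. With $Z^-$ binomial $(N-1,p)$, the term equals $\lambda E\log((1+Z^-)/\lambda)$. By Jensen's inequality this is at most $\lambda\log(1+1/\lambda)$.

If $\lambda\le1/2$, the term is at least $\lambda\log(1/\lambda)\ge\lambda\log(1+1/(2\lambda))$. Suppose that $\lambda>1/2$ and $p\le1/2$. We use

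$$z\log(z/\lambda)-z+\lambda\ge\frac{(z-\lambda)^2}{2(z+\lambda)}$$

and the Cauchy–Schwarz inequality. They show that the term is at least

$$\frac{(\operatorname{Var}Z)^2}{2E\{(Z-\lambda)^2(Z+\lambda)\}}=\frac{\lambda(1-p)}{2(1-2p+2\lambda)}\ge\frac1{16}\ge\lambda\log\Big(1+\frac1{16\lambda}\Big).$$

At most one class has $p>1/2$, and it contributes at most $1/(16N)$ to $B(16N)$. This proves the bounds on the bias.

Next, $N(\tilde H-\hat H)=\sum Z_j(\log Z_j-\Psi(Z_j))$. Each summand lies in $[0,1]$ and vanishes when $Z_j=0$. By Lemma A.1.1, (9) and (10), the standard deviation of $N\hat H+\mathcal L$ is at most $C\sqrt K$. This proves the variance bound. The last assertion follows from (8), which gives $1\le\sqrt K\le2\beta(1)$ and $\beta(16)\ge\beta(1)/16$. ∎

## 3. A quadrature method of estimating $H$

By (9), it remains to estimate $\int\varphi\,dF$. Under Poisson sampling, $(r+1)!\,n_{r+1}$ is unbiased for the $r$th moment of $F$. We therefore replace $\varphi$ by a polynomial.

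Let $L_m(x)=\sum_{i=0}^m\binom mi(-x)^i/i!$ be the Laguerre polynomial. Its zeros are positive, and

$$e^{-x}L_m(x)^2\le1\qquad(x\ge0); \tag{11}$$

see G. Szegő [16, (7.21.3)]. For $m\ge1$ define

$$P_m(x)=\int_0^\infty\Big(1-\frac{L_m(x)^2}{L_m(-u)^2}\Big)\frac{e^{-u}}{x+u}\,du=\sum_{r=0}^{2m-1}c_{m,r}x^r . \tag{12}$$

This polynomial agrees with $\varphi$ in value and derivative at the zeros of $L_m$. Hence $\int P_m\,dF$ is a quadrature formula of Hermite type on the Gauss–Laguerre points.

Let $D=\sum_{r\ge1}n_r$ be the number of observed classes. Our estimator is

$$\check H=\tilde H+\frac1N\sum_{r=0}^{2\hat m-1}c_{\hat m,r}\,(r+1)!\,n_{r+1},\qquad \hat m=1+\Big\lfloor\frac{\log D}9\Big\rfloor . \tag{13}$$

**Theorem 2.** *For every population,*

$$\|\check H-H\|\le\sqrt{\frac vN}+B\Big(\frac{N\kappa}{11}\Big)+\frac{CK^{3/4}}N. \tag{14}$$

*In particular, (3) holds.*

**Proof.** We first bound the quadrature error

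$$b_m=\int(\varphi-P_m)\,dF=\sum_j\lambda_je^{-\lambda_j}L_m(\lambda_j)^2\int_0^\infty\frac{e^{-u}\,du}{L_m(-u)^2(\lambda_j+u)} .$$

We have $L_m(-u)\ge1+mu$. The function $(1+mu)^{-2}$ is at most one and has integral $1/m$, while $1/(\lambda_j+u)$ decreases in $u$. By (11), therefore,

$$0\le b_m\le\sum_j\lambda_j\int_0^{1/m}\frac{du}{\lambda_j+u}=\beta(m). \tag{15}$$

Next we bound the coefficients. Write $L_m(-u)^2=\sum_ia_iu^i$. Carrying out the division in (12) gives

$$c_{m,r}=(-1)^r\int_0^\infty e^{-u}\,\frac{\sum_{i\ge0}a_{r+1+i}u^i}{\sum_{i\ge0}a_iu^i}\,du .$$

The $a_i$ are the elementary symmetric functions of $2m$ positive numbers, so $a_{r+1+i}\le a_{r+1}a_i$. Thus $|c_{m,r}|\le a_{r+1}$. Moreover,

$$r!\,a_r=\sum_i\binom mi\binom m{r-i}\binom ri\le2^r\binom{2m}r\le9^m .$$

Put $g_m(r+1)=c_{m,r}(r+1)!$ for $0\le r<2m$, and $g_m=0$ elsewhere. Then $|g_m|\le9^m$ and $g_m(0)=0$. The mean of $g_m$ under the Poisson law with parameter $\lambda$ is $\lambda e^{-\lambda}P_m(\lambda)$. Hence the sampling error

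$$\xi_m=\sum_jg_m(Z_j)-\int P_m\,dF$$

satisfies

$$\|\xi_m\|\le C9^m\sqrt K,\qquad|\xi_m|\le9^m(D+K), \tag{16}$$

the first inequality by Lemma A.1.1. From (9),

$$N(H-\check H)=\mathcal L+\mathcal R+b_{\hat m}-\xi_{\hat m}. \tag{17}$$

It remains to allow for the randomness of $\hat m$. The indicators of the events $Z_j>0$ are negatively associated, so their sum $D$ obeys the Chernoff bounds for independent indicators [5]. Since $(1-e^{-1})K\le ED\le K$,

$$P\{D<K/2\}\le e^{-cK},\qquad P\{D\ge x\}\le e^{-cx}\quad(x\ge2K). \tag{18}$$

We have $9^{\hat m}\le9D^{1/4}$. Separating the cases $D\le2K$ and $D>2K$, and using (16) and (18), we obtain

$$E\xi_{\hat m}^2\le\sum_{m:\,9^m\le9(2K)^{1/4}}E\xi_m^2+CE\{D^{5/2};\,D>2K\}\le CK^{3/2}.$$

If $D\ge K/2$, then $\kappa\le2+\log D\le11\hat m$, and (15) gives $b_{\hat m}\le\beta(\kappa/11)$. In every case, (7) gives $b_{\hat m}\le\beta(1)\le\beta(\kappa/11)+K\log\kappa$. By (18),

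$$\|b_{\hat m}\|\le\beta(\kappa/11)+C .$$

Substituting these bounds and (10) in (17) proves (14). Finally, (8) gives $\beta(\kappa/11)\le11\beta(\kappa)$ and $K^{3/4}\le CK/(1+\kappa)\le C\beta(\kappa)$. This proves (3). ∎

**Corollary.** *Let $\hat H_M$ be the natural estimator based on $M=\lfloor(N\log N)/704\rfloor$ observations. For $N$ larger than an absolute constant and for every population,*

$$\|\check H-H\|\le|E\hat H_M-H|+CN^{-1/2}\log N .$$

**Proof.** Put $t=16M/N$. If $K\ge\sqrt N$, then $t\le\kappa/22$, and (7) gives $\beta(t)\ge\beta(\kappa/11)+cK/\kappa$. For large $N$ the last term exceeds the term $CK^{3/4}$ in (14). If $K<\sqrt N$, then (7) gives $\beta(\kappa/11)+CK^{3/4}\le\beta(t)+C\sqrt N\log N$.

Since $v\le(1+\log N)^2$, in both cases (14) is at most $B(16M)+CN^{-1/2}\log N$. Now apply the lower bound of Theorem 1 with sample size $M$. ∎

## 4. The minimax mean squared error

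Let $\tau_p(k)$ be the total probability outside the $k$ largest classes of $p$. We write

$$q\preceq p\quad\text{if}\quad\tau_q(k)\le\tau_p(k)\ \text{ for all }k .$$

This says that $q$ majorizes $p$, or that $q$ is no more heterogeneous than $p$. A family $\mathcal P$ is *closed under majorization* if $p\in\mathcal P$ and $q\preceq p$ imply $q\in\mathcal P$. For any family, put

$$R_N(\mathcal P)=\inf_T\sup_{p\in\mathcal P}E_p(T-H(p))^2,\qquad\bar v=\sup_{\mathcal P}v,\qquad\bar B=\sup_{\mathcal P}B^* .$$

The infimum is over all estimators, including those designed for $\mathcal P$. Indexing the classes so that $p_1\ge p_2\ge\cdots$, we also define

$$W=\sum_{j\ge2}p_j\log^2\min(1/p_j,N),\qquad K'=\sum_{j\ge2}\min(\lambda_j,1).$$

**Theorem 3.** *Let $\mathcal P$ be closed under majorization and contain a population with $\tau_p(1)\ge1/N$.*

*(a) With infinite values allowed,*

$$R_N(\mathcal P)\asymp\sup_{\mathcal P}E(\check H-H)^2\asymp\frac{\bar v}N+\bar B^2,\qquad \sup_{\mathcal P}E(\hat H-H)^2\asymp\frac{\bar v}N+\sup_{\mathcal P}B(N)^2 .$$

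*(b) If $\mathcal P=\{q:q\preceq p\}$, then*

$$R_N(\mathcal P)\asymp\frac{W(p)}N+B^*(p)^2 . \tag{19}$$

*(c) Suppose that $N\bar v/\log^2N\to\infty$ and $\bar B^2=o(\bar v/N)$ along a sequence of such families. Then $R_N(\mathcal P)$ and $\sup_{\mathcal P}E(\check H-H)^2$ are both $(1+o(1))\bar v/N$.*

Thus $\hat H$ has the minimax order along a sequence of such families if and only if $\sup_{\mathcal P}B(N)=O(\sqrt{\bar v/N}+\bar B)$.

**Proof.** The upper bound for $\check H$, and hence for $R_N$, is (3).

Lemma A.2.1(b) gives $N\bar v\ge cK'(p)\log^2N$ for all $p\in\mathcal P$. The member with $\tau_p(1)\ge1/N$ has $K'\ge1$, so $N\bar v\ge c\log^2N$. Lemma A.2.2 with $\eta=1$ now gives

$$R_N(\mathcal P)\ge\frac{c\bar v}N,\qquad N^2R_N(\mathcal P)\ge c\,(1+K'(p))\log^2N\quad(p\in\mathcal P). \tag{20}$$

Fix $p\in\mathcal P$, indexed in decreasing order. Set $d=\lceil\kappa\rceil$ and $a=1/(80d)$, so that $a\ge1/(160\kappa)$. For $\lambda>0$ and $\mu=\min(\lambda/2,a)$ we have

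$$\mu\log\frac{ea}\mu\ge\frac\lambda{160}\log\Big(1+\frac1{\kappa\lambda}\Big). \tag{21}$$

Indeed, if $\mu=a$, the right side is at most $1/(160\kappa)\le a$. If $\mu=\lambda/2$, the left side is at least $(\lambda/2)\log(1+2a/\lambda)$, and (21) follows by concavity.

Apply Lemma A.3.1 with $\mu_j=\min(\lambda_{j+1}/2,a)$ and with $q^0$ concentrated on one class. Its hypotheses hold because $A=\sum\mu_j\le\min(K',N/2)$ and $K\le e^d$. Each population $q$ in that lemma satisfies

$$\tau_q(k+1)\le\frac1N\sum_{j>k}\mu_j\le\tau_p(k+1)\qquad(k\ge0),$$

and so belongs to $\mathcal P$. Each class contributes at most one to $\beta(\kappa)$, so (21) gives $\Gamma\ge(\beta(\kappa)-1)/160$. The lemma therefore yields

$$N\sqrt{R_N(\mathcal P)}\ge c\beta(\kappa)-C(1+\sqrt{K'})\log N .$$

By (20), the subtracted term is at most $CN\sqrt{R_N(\mathcal P)}$. Hence $B^*(p)^2\le CR_N(\mathcal P)$. Taking the supremum over $p$ proves the first assertion of (a).

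The assertion about $\hat H$ follows from Theorem 1. The term $N^{-2}$ there can be dropped, since the maximum risk of $\hat H$ is at least $R_N(\mathcal P)\ge cN^{-2}$. Part (b) follows from (a) and Lemma A.2.1. For (c), use (3) and Lemma A.2.2, passing to the limit along the sequence and then letting $\eta\to0$. ∎

The unfavorable populations in this proof change with $N$, whereas (1) concerns a fixed population. When the second term of (19) dominates, a fixed population already forces the same order along a subsequence. This is a quantitative form of the slow-rate theorem of [1].

**Theorem 4.** *Let $p$ have infinitely many classes. Suppose that the set $\mathcal N$ of sample sizes for which $B^*(p)^2\ge W(p)/N$ is infinite. Then for every sequence of estimators $T_N$ there is one population $q\preceq p$ such that*

$$E_q(T_N-H(q))^2>cB^*(p)^2 \tag{22}$$

*for infinitely many $N\in\mathcal N$.*

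**Proof.** The set $\mathcal X=\{q:q\preceq p\}$ is closed in $\ell^1$. For $q\in\mathcal X$ and $M\ge1$,

$$H(q)=-\sum_jq_j\log(q_j+1/M)+B_q(M).$$

The first term is continuous in $q$. By Lemma A.2.1, $0\le B_q(M)\le B_p(M)$, and $B_p(M)\to0$ as $M\to\infty$. Thus $H$ is continuous on $\mathcal X$.

Truncating $T_N$ to $[0,H(p)]$ does not increase its risk on $\mathcal X$, and it makes that risk continuous. Let $O_n$ be the set of $q\in\mathcal X$ that satisfy (22) for some $N\ge n$ in $\mathcal N$. It is open. By Baire's theorem it suffices to show that it is dense.

The populations $q^0$ that have finitely many classes and satisfy $\tau_{q^0}(k)<\tau_p(k)$ for all $k\ge1$ are dense in $\mathcal X$. To approximate a given $q$ by one of them, move its far tail, and a small fraction of every other class, to its largest class.

Fix such a $q^0$, with $J$ classes. Take $d$ and $a$ as in the preceding proof, and put $\mu_j=\min(\lambda_{J+j}/2,a)$. By dominated convergence, $A/N\le K/N\to0$. Hence Lemma A.3.1 applies for large $N$. Its populations lie within distance $2A/N$ of $q^0$, and for large $N$ they satisfy

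$$\tau_q(k)\le\tau_{q^0}(k)+A/N\le\tau_p(k)\quad(1\le k<J),\qquad\tau_q(J+k)\le\tau_p(J+k)\quad(k\ge0).$$

They therefore belong to $\mathcal X$. By (21), $\Gamma\ge(\beta(\kappa)-J)/160$.

On $\mathcal N$, the ratio $\beta(\kappa)/\sqrt N$ is bounded away from zero. Also $K\le(1+\kappa)\beta(\kappa)$ by (8). Hence $J+\sqrt K\log N=o(\beta(\kappa))$ on $\mathcal N$. For every large $N\in\mathcal N$, the lemma thus gives one of these populations satisfying (22) with an absolute constant. It follows that $O_n$ is dense. ∎

## 5. Examples

In Examples 3 to 5 the constants may depend on the exponent.

**Example 1.** Let $p$ be uniform on $s\ge2$ classes. Then $q\preceq p$ means that $q$ has at most $s$ classes. Here $K=\min(s,N)$, and (19) becomes

$$R_N\asymp\frac{\log^2K}N+\log^2\Big(1+\frac s{N\log K}\Big)$$

for all $s$ and $N$. For $N$ at least of order $s/\log s$, this is the order found in [12] and [18].

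**Example 2.** Let $1\le s\le N/2$, and let $p$ consist of $s$ classes of probability $1/N$ and one large class. Over $\{q:q\preceq p\}$,

$$R_N\asymp\frac1{N^2}\Big(s\log^2N+\frac{s^2}{\log^2(es)}\Big),\qquad\sup E(\hat H-H)^2\asymp\frac{s\log^2N+s^2}{N^2}.$$

For $s=\lceil\log^3N\rceil$, the largest possible gain over $\hat H$ is a factor of order $(\log\log N)^2$. Thus $\kappa$ cannot be replaced by $\log N$ in (3), for any estimator.

**Example 3. The Zipf distribution.** Let $p_j$ be proportional to $j^{-\alpha}$, $\alpha>1$. Then $K\asymp N^{1/\alpha}$, $W\asymp1$ and $B(M)\asymp M^{1/\alpha-1}$. Over $\{q:q\preceq p\}$,

$$R_N\asymp N^{-1}+(N\log N)^{2/\alpha-2}.$$

For $\alpha=3/2$, the case computed in [10], the maximum mean squared errors of $\hat H$ and $\check H$ have orders $N^{-2/3}$ and $(N\log N)^{-2/3}$. By Theorem 4, no estimator has error $o((N\log N)^{-2/3})$ at every fixed $q\preceq p$.

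**Example 4.** Let $p_j$ be proportional to $1/(j\log^\alpha(j+1))$, $\alpha>2$. Then $B(M)\asymp(\log M)^{2-\alpha}$. Over $\{q:q\preceq p\}$ we get $R_N\asymp(\log N)^{4-2\alpha}$, and $\hat H$ attains this order. The natural estimator can therefore have the minimax order for very heavy tails as well as for light ones.

**Example 5. A bound on a Rényi entropy.** Let $0<\alpha<1$, $M=N\log(eN)$ and $2\le G\le M^{1-\alpha}$. For $\mathcal P=\{p:\sum p_j^\alpha\le G\}$,

$$R_N\asymp\frac{\log^2G}N+G^2M^{2\alpha-2}.$$

For the upper bound, note that $\log(1+x)\le C_\alpha x^{1-\alpha}$ gives $B(M)\le C_\alpha GM^{\alpha-1}$. Using (8) when $K\ge N^{1/4}$ and (7) otherwise, we have $B^*\le4B(M)+CN^{-1/2}$. The constraint bounds an exponential moment of $\log(1/p_j)$, so $v\le C_\alpha\log^2G$.

For the lower bound, use two members of $\mathcal P$, each completed by one large class. The first has $\lceil GM^\alpha/4\rceil$ classes of probability $1/M$, so $B^*\ge cGM^{\alpha-1}$. The second divides probability $1/2$ equally among $\lfloor(G/2)^{1/(1-\alpha)}\rfloor$ classes, so $W\ge c\log^2G$, and Lemma A.2.1(b) applies.

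## 6. Concluding Remarks

Harris asked how many moments a quadrature estimator should use, since each added moment reduces the quadrature error and increases the sampling error. For the rule (13), inequalities (15) and (16) quantify both effects. With $m$ points the quadrature error is at most $B(mN)$, and the added sampling error is at most $C9^m\sqrt K/N$. Theorem 3 shows that $m$ of order $\log D$ gives the minimax order for every family considered here.

The leading constant of the minimax risk is identified only under the hypotheses of Theorem 3(c). The numerical constants have not been optimized, and no claim is made about performance at moderate $N$. Some assumption like closure under majorization is needed for the lower bound, since a family with a single member has minimax risk zero.

## Appendix 1. Multinomial and Poisson frequencies

Let $Z_j'$ be independent Poisson variables with means $\lambda_j$.

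**Lemma A.1.1.** *Suppose that $\sum E|f_j(Z_j')|<\infty$ and that $Ef_j(Z_j)^2$ and $Ef_j(Z_j')^2$ are both at most $b^2\min(\lambda_j,1)$. Then*

$$\Big\|\sum_j\big(f_j(Z_j)-Ef_j(Z_j')\big)\Big\|\le Cb\sqrt K .$$

*The hypotheses hold in particular if $f_j(0)=0$ and $|f_j|\le b$.*

**Proof.** The law of $(Z_j)$ is that of $(Z_j')$ given $\sum Z_j'=N$. Let $I$ be a set of classes of total probability at most $1/2$. The density of the law of $(Z_j)_{j\in I}$ with respect to that of $(Z_j')_{j\in I}$ is at most

$$\frac{\max_kP\{\sum_{j\notin I}Z_j'=k\}}{P\{\sum_jZ_j'=N\}}.$$

By Stirling's formula this ratio is at most $C$, because the Poisson variable in the numerator has mean at least $N/2$. By the independence of the $Z_j'$, the part of the sum over $I$ has norm at most $Cb\sqrt K$.

Let $i$ be the first index with $p_1+\cdots+p_i>1/2$. The preceding bound applies to $\{j<i\}$ and to $\{j>i\}$. The remaining term has norm at most $2b\le2b\sqrt K$. ∎

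**Lemma A.1.2.** *The remainder in (9) satisfies $\|\mathcal R\|\le C\sqrt K$.*

**Proof.** Let $Z'$ be Poisson with mean $\lambda$. The derivative of $E\Psi(Z'+1)$ in $\lambda$ is $E(Z'+1)^{-1}=h'(\lambda)$, and $\Psi(1)=h(0+)$. Hence $EZ'\Psi(Z')=\lambda E\Psi(Z'+1)=\lambda h(\lambda)$. The function

$$f(z)=z\Psi(z)-zh(\lambda)-(z-\lambda)$$

therefore has Poisson mean zero.

If $\lambda\le1$, then $|f(z)|\le3z^2+\lambda$, and both the binomial and the Poisson fourth moment are at most $15\lambda$.

If $\lambda>1$, we use

$$0\le z\log z-z\Psi(z)\le1,\qquad0\le h(\lambda)-\log\lambda\le\frac1\lambda,\qquad0\le z\log\frac z\lambda-z+\lambda\le\frac{(z-\lambda)^2}\lambda .$$

These give $|f(z)|\le1+z/\lambda+(z-\lambda)^2/\lambda$, and both fourth central moments are at most $4\lambda^2$. Thus Lemma A.1.1 applies with $b=C$. ∎

## Appendix 2. Majorization and the variance term

For a summable sequence $z_1\ge z_2\ge\cdots\ge0$ we have

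$$\sum_j\min(z_j,t)=\inf_{k\ge0}\Big(kt+\sum_{j>k}z_j\Big),\qquad\sum_{j>k}z_j=\max_{t\ge0}\Big(\sum_j\min(z_j,t)-kt\Big). \tag{A.2.1}$$

So an inequality between all the tail sums of two sequences is equivalent to the same inequality between all the sums $\sum\min(z_j,t)$. It implies the same inequality for $\sum g(z_j)$ whenever $g$ is continuous, concave and nondecreasing on $[0,1]$ with $g(0)=0$. Indeed, such a $g$ is an integral of the functions $\min(\cdot,t)$ against a positive measure.

**Lemma A.2.1.**

*(a) If $q\preceq p$, then $K_q\le K_p$, $B_q(M)\le B_p(M)$, $B^*(q)\le3B^*(p)$ and $v(q)\le CW(p)$.*

*(b) For every $p$ there is a $q\preceq p$ with $v(q)\ge cW(p)$. Moreover $NW(p)\ge cK'(p)\log^2N$.*

**Proof.** Index both populations in decreasing order, and put $w(x)=\log\min(1/x,N)$. For $x\le1/2$ we have $w(x)\ge\log2$.

(a) The first two inequalities follow from the remark above. Put $u=\log(K_p/K_q)$, so that $\kappa_p=\kappa_q+u\le(1+u)\kappa_q$. By (7) and (8),

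$$\beta_q(\kappa_q)-\beta_q(\kappa_p)\le K_q\log\frac{\kappa_p}{\kappa_q}\le\frac{K_qu}{\kappa_q}\le\frac{K_p}{\kappa_p}\,u(1+u)e^{-u}\le\frac{K_p}{\kappa_p}\le2\beta_p(\kappa_p).$$

This proves the third inequality.

By (6), $0\le h(Nq_1)-h(Nq_j)\le w(q_j)+1$. Therefore

$$v(q)\le\sum_{j\ge2}q_j\big(h(Nq_1)-h(Nq_j)\big)^2\le CW(q).$$

The function $g(x)=\int_0^xw(t)^2dt$ is concave and increasing. Since $w(x)\le w(t)\le w(x)+\log(x/t)$ for $t\le x$, we have $g(x)\asymp xw(x)^2$ on $(0,1/2]$. Applying the remark to $(q_j)_{j\ge2}$ and $(p_j)_{j\ge2}$ gives $W(q)\le CW(p)$.

(b) Take $q_j=p_j/4$ for $j\ge2$, so that $q_1\ge3/4$. By (6),

$$h(Nq_1)-h(Nq_j)\ge h(N/4)-h\big(\max(\lambda_j,1)/4\big)\ge(1-e^{-1/4})\,w(p_j).$$

The pairs $(1,j)$ in (5) now give $v(q)\ge cW(p)$.

For $j\ge2$ we have $\log N=w(p_j)+\log\max(\lambda_j,1)\le Cw(p_j)\sqrt{\max(\lambda_j,1)}$. Squaring, multiplying by $\min(\lambda_j,1)$ and summing proves the last assertion. ∎

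**Lemma A.2.2.** *If $\mathcal P$ is closed under majorization, then for every $\eta>0$,*

$$R_N(\mathcal P)\ge\frac{e^{-2\eta}\,\bar v^2}{e^\eta N\bar v+4\pi^2\eta^{-2}(1+\log N)^2}.$$

**Proof.** Fix $p\in\mathcal P$. For $0\le t\le t_0=\eta/(1+\log N)$, let $q^t_j$ be proportional to $p_je^{th_j}$. The ratio $q_j^t/p_j$ is a nondecreasing function of $p_j$, so $q^t\preceq p$.

This ratio lies between $e^{-\eta}$ and $e^\eta$. Hence the Fisher information $I(t)$ of one observation, which is the variance of $h_j$ under $q^t$, lies between $e^{-\eta}v$ and $e^\eta v$. By (6), $(h_i-h_j)(\log p_i-\log p_j)\ge(h_i-h_j)^2$. Consequently

$$\frac d{dt}H(q^t)=-\operatorname{Cov}_{q^t}(h_j,\ \log p_j+th_j)\le-I(t).$$

We use the van Trees inequality [6]. For a smooth prior density $\rho$ on $[0,t_0]$ vanishing at the endpoints, it bounds the Bayes mean squared error below by

$$\Big(\int\rho\,\frac d{dt}H(q^t)\,dt\Big)^2\Big/\Big(N\int\rho I\,dt+\int\frac{\rho'^2}\rho\,dt\Big).$$

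For $\rho$ proportional to $\sin^2(\pi t/t_0)$, the last integral equals $4\pi^2/t_0^2$. This gives the stated bound with $v(p)$ in place of $\bar v$. Now take the supremum over $p$. ∎

## Appendix 3. Two prior distributions

In the following construction, a small class is imitated by a signed mixture of larger classes. The total mass of the mixture is bounded by a fixed multiple of the mass of the small class. This bound is what preserves the majorization constraints.

**Lemma A.3.1.** *Let $d$ be an integer with $1\le d\le2+\log N$, and let $a=1/(80d)$. Let $a\ge\mu_1\ge\mu_2\ge\cdots\ge0$ satisfy*

$$A=\sum_j\mu_j\le e^d,\qquad\Gamma=\sum_j\mu_j\log\frac{ea}{\mu_j}<\infty .$$

*Let $q^0$ have finitely many classes, the largest of probability $\Lambda/N$, where $\Lambda\ge\max(1,2A)$. Let $\mathcal Q$ consist of the populations obtained from $q^0$ by moving amounts $Y_1/N,Y_2/N,\ldots$ from its largest class to distinct empty classes, subject to the following condition: for every $k\ge0$, the sum of all but the $k$ largest $Y_j$ is at most $\sum_{j>k}\mu_j$. Then*

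$$N\sqrt{R_N(\mathcal Q)}\ge c\Gamma-C(1+\sqrt A)\log N .$$

**Proof.** We may assume that $\Gamma>1$. The function $\mu\log(ea/\mu)$ increases on $(0,a]$ and is at most $a$ there. The terms of even index therefore contribute at least $(\Gamma-a)/2$ to $\Gamma$. Choose $n$ with $\mu_{2n}>0$ and

$$\sum_{j\le n}\mu_{2j}\log(ea/\mu_{2j})\ge\Gamma/4.$$

Put $\varepsilon=1/400$ and $y_j=\varepsilon\mu_{2j}$ for $j\le n$. Then

$$\sum_jy_j\le\frac{\varepsilon A}2,\qquad\sum_j\min(y_j,t)\le\frac12\sum_j\min(\mu_j,t)\quad(t\ge0). \tag{A.3.1}$$

*Interpolation points.* Let $x_i=a(1+i^2)$ for $0\le i\le d$, so that $x_d\le d/40$. Let $l_0,\ldots,l_d$ be the Lagrange basis polynomials for these points. For $y=a(1-z^2)$ with $0\le z\le1$,

$$l_i(y)=\prod_{0\le k\le d,\ k\ne i}\frac{k^2+z^2}{k^2-i^2}.$$

We have $\prod_{k\ge1}(1+k^{-2})=(\sinh\pi)/\pi<3.7$, and for $i\ge1$,

$$\prod_{1\le k\le d,\ k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le2 .$$

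Hence $|l_0(y)|\le3.7$ and $|l_i(y)|\le7.4/i^2$ for $i\ge1$. It follows that

$$\sum_i|l_i(y)|\le16,\qquad x_i|l_i(y)|\le15a\qquad(0\le y\le a). \tag{A.3.2}$$

*The priors.* Under both priors $Y_1,\ldots,Y_n$ are independent, and they are assigned to the same $n$ empty classes. Write $l^+$ and $l^-$ for positive and negative parts.

- Under prior 0, $Y_j=y_j$ with probability $1/2$, and $Y_j=x_i$ with probability $y_jl_i^-(y_j)/(2x_i)$.
- Under prior 1, $Y_j=x_i$ with probability $y_jl_i^+(y_j)/(2x_i)$.

The remaining probability is placed at zero. This is possible because the points $x_i$ receive total probability at most $8\varepsilon$. For any function $f$,

$$E_0\{Y_jf(Y_j)\}-E_1\{Y_jf(Y_j)\}=\frac{y_j}2\Big(f(y_j)-\sum_il_i(y_j)f(x_i)\Big). \tag{A.3.3}$$

In particular, the moments of $Y_j$ agree through order $d+1$. Thus $S=\sum Y_j$ has the same mean under both priors, and $ES\le4\varepsilon A\le\Lambda/2$.

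*Membership in $\mathcal Q$.* Let $S'$ be the sum of those $Y_j$ that are at least $a$. Under either prior $ES'\le4\varepsilon A$, so $S'\le A/2$ with probability at least $1-8\varepsilon$. On this event,

$$\sum_{Y_j\ge a}\min(Y_j,t)\le\frac A2\min(1,t/a)\le\frac12\sum_j\min(\mu_j,t).$$

Adding (A.3.1) and using (A.2.1) shows that the resulting population $q$ lies in $\mathcal Q$. In particular $S\le A\le\Lambda/2$.

*Separation of the entropies.* Up to an additive constant,

$$NH(q)=\Phi+\chi(S),\qquad\Phi=\sum_jY_j\log\frac N{Y_j},\qquad\chi(S)=(\Lambda-S)\log\frac N{\Lambda-S}.$$

Put $\omega(x)=\prod_i(1-x/x_i)$. The error at $y$ in interpolating $1/(x+u)$ is $\omega(y)/(\omega(-u)(y+u))$. Since

$$\log\frac1x=\int_0^\infty\Big(\frac1{x+u}-\frac1{1+u}\Big)du,$$

equation (A.3.3) gives

$$\Delta:=E_0\Phi-E_1\Phi=\sum_j\frac{y_j}2\int_0^\infty\frac{\omega(y_j)\,du}{\omega(-u)(y_j+u)} .$$

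We have $\sum1/x_i\le3/a$. Hence $\omega(y_j)\ge1/2$, and $\omega(-u)\le e^3$ for $0\le u\le a$. Restricting the integrals to $[0,a]$, we obtain

$$\Delta\ge\frac1{4e^3}\sum_jy_j\log\Big(1+\frac a{y_j}\Big)\ge c\Gamma .$$

By (A.3.2), under either prior,

$$EY_j^2\le\frac{y_j}2\big(a+15a(d+1)\big)\le y_j .$$

Since $a\le x_i\le N$ and $y_j\log^2(N/y_j)\le a\log^2(N/a)$, the same computation gives $E\{Y_j^2\log^2(N/Y_j)\}\le y_j\log^2(N/a)$. Thus

$$\operatorname{Var}S\le\varepsilon A,\qquad\operatorname{Var}\Phi\le\varepsilon A\log^2(N/a).$$

By Chebyshev's inequality, each prior gives probability at least $1-10\varepsilon$ to the event

$$S'\le A/2,\qquad|S-ES|\le\sqrt A,\qquad|\Phi-E\Phi|\le\sqrt A\log(N/a). \tag{A.3.4}$$

We have $\log(N/a)\le C\log N$, and $|\chi'|\le C\log N$ on $[0,\Lambda/2]$. So there are numbers $\theta_0,\theta_1$ with $\theta_0-\theta_1=\Delta$ such that, on the event (A.3.4) for prior $b$,

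$$q\in\mathcal Q,\qquad|NH(q)-\theta_b|\le C\sqrt A\log N\qquad(b=0,1).$$

*Closeness of the sample distributions.* First let the class frequencies be conditionally independent Poisson variables. Their means are $2Y_j$ for the new classes, $2(\Lambda-S)^+$ for the largest class of $q^0$, and $2Nq_j^0$ for its other classes.

Expand $e^{-2Y}(2Y)^k/k!$ in powers of $Y$. Summed over $k$, the absolute values of the coefficients of $Y^r$ total $4^r/r!$. By (A.3.2) and (A.3.3), $|E_0Y_j^r-E_1Y_j^r|\le9y_jx_d^{r-1}$. The total variation distance between the two laws of the $j$th new frequency is therefore at most

$$\frac12\sum_{r\ge d+2}\frac{4^r}{r!}\,9y_jx_d^{r-1}\le18y_j\sum_{r>d}\frac{(d/10)^r}{r!}\le18y_j\sum_{r>d}e^{-r}\le11y_je^{-d}.$$

By (A.3.1) and $A\le e^d$, these distances sum to at most $6\varepsilon$.

Poisson laws with means $x$ and $x'$ have Hellinger affinity $\exp(-(\sqrt x-\sqrt{x'})^2/2)$, so their total variation distance is at most $|\sqrt x-\sqrt{x'}|$. Hence, under either prior, the frequency of the largest class can be replaced by an independent Poisson variable of mean $2(\Lambda-ES)$ at a cost of at most

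$$2E|S-ES|/\sqrt\Lambda\le\sqrt{2\varepsilon}.$$

Conditioning a prior on (A.3.4) costs at most $10\varepsilon$. The two conditioned mixtures are thus at distance at most $26\varepsilon+2\sqrt{2\varepsilon}<1/4$.

Under the conditioned priors, the frequencies are those of a sample from $q$ whose size is Poisson with mean $2N$. This size is independent of $q$ and of the sequence of observations, and it is at least $N$ with probability at least $1/2$. Ordering the sample at random and keeping its first $N$ members shows that the two mixtures for sample size $N$ are at distance at most $1/2$.

Given an estimator $T$, decide between the priors by comparing $NT$ with $(\theta_0+\theta_1)/2$. Under one of the two mixtures this decision is wrong with probability at least $1/4$. Hence, for some $q\in\mathcal Q$,

$$P_q\big\{N|T-H(q)|\ge\Delta/2-C\sqrt A\log N\big\}\ge1/4 .$$

Since $\Delta\ge c\Gamma$, the lemma follows. ∎
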